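# PAC Analyses of Attribute-Weighting IBL Algorithms on Arbitrary Boolean Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance-based learner may choose both the cases that it stores and the attribute weights in its similarity measure. This paper asks which concepts can be PAC learnt in this way. We consider the one-nearest-neighbour rule on $N$ binary attributes, with a single vector of non-negative weights and with cases taken from the training sample. Let the target have $k\ge2$ relevant attributes, and let its smallest oblivious decision tree have $s$ leaves. We give a learner that needs $O((s+k\log N+\log\frac1\delta)/\epsilon)$ examples. Every learner that keeps all its examples needs $\Omega(s/(k^3\epsilon))$ examples once $\epsilon\le1/(2048k^3)$. Our main theorem also allows arbitrary case selection: even a learner that knows the target needs $\exp(\Omega((\log s/\log k)^{1/3}))$ examples to bring its error below $1/16$. Thus attribute weighting learns a concept space from quasi-polynomially many examples if and only if the space has oblivious trees of quasi-polynomial size. Two-term DNF, the multiplexer and majority each require $2^{\Omega(N)}$ examples.

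## 1 Introduction

Attribute weighting is the usual remedy for the slow learning of instance-based learning (IBL) algorithms, and many weighting schemes have been compared by experiment [17]. Formal studies have mostly treated particular algorithms [1] [9]. Griffiths and Bridge [6] analyse *VS-CBR* [16], which learns binary weights, on monomial targets. They separate the cost of finding the weights from the cost of filling the case base. They close by calling for theory that finds the limits of more general learners.

This paper finds such limits for all weighting schemes at once, and for every Boolean target. The setting is the representation of [6]: one nearest neighbour, one vector of non-negative weights, and cases drawn from the sample. The quantity that matters is the size $s$ of the target's smallest *oblivious* decision tree, one that tests the attributes in the same order on every branch.

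Section 3 shows that a number of examples roughly proportional to $s$ is enough. Section 4 shows that, at small error rates, this is optimal up to a polynomial in the number of attributes for learners that keep all their examples. Section 5 contains the main result: no combination of weight learning and case selection gains more than a quasi-polynomial amount, even at constant accuracy. Its proof shows that every Boolean function without a small oblivious tree contains one of three patterns, each of which defeats all weights and all case bases.

The closest earlier work relates the two representations in the other direction. Langley and Sage [10] select features with oblivious trees, and Daelemans *et al* [4] use an oblivious tree to approximate a weighted nearest-neighbour classifier. The idea behind our upper bound is implicit in those papers. Our contribution is the converse. Satoh and Okamoto [12] and Verma and Branson [15] bound the data needed to estimate a distance, which does not determine whether a good distance exists for a given target. Lower bounds on the number of cases that *represent* a Boolean function under the unweighted distance appear in [7] [5] [2]. Learning can be much harder than representation: majority on an odd number of bits is represented by two cases, yet we show that it needs exponentially many examples.

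## 2 Definitions

Descriptions are elements of $D_N=\{0,1\}^N$, where $N\ge2$, and $B_N$ is the set of concepts $t:D_N\to\{0,1\}$. We write $x^i$ for $x$ with attribute $i$ flipped. For a set $F$ of attributes, $[z;F]$ is the subcube of descriptions that agree with $z$ outside $F$.

Attribute $i$ is *sensitive* at $x$ if $t(x^i)\ne t(x)$. Let $S(x)$ be the set of attributes sensitive at $x$, and let $E_i=\{x\mid i\in S(x)\}$. Attribute $i$ is *relevant* if $E_i\neq\emptyset$.

A weight vector $w\in[0,\infty)^N$ defines the distance
$$\rho_w(x,y)=\sum_{i:\,x_i\ne y_i}w_i .$$
Minimising $\rho_w$ is the same as maximising the weighted similarity of [6]. On binary attributes this also covers weighted Euclidean distance. A case base $CB$ is a set of descriptions labelled by $t$. As in [6], the hypothesis $h_{\langle CB,w\rangle}$ has value 1 at $x$ exactly when some positive case is strictly closer to $x$ than every negative case.

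A *weighting learner* is any rule, possibly randomised, that maps a training sample to a hypothesis $h_{\langle CB,w\rangle}$ in which $CB$ is a subset of the sample. It is *retentive* if $CB$ can always be taken to be the whole sample. *VS-CBR* is retentive, since the examples that it discards are redundant [6]. Our lower bounds allow the rule to depend on $t$ and place no limit on its computation.

**Definition 1. Sample Complexity.** $m_L(t,\delta,\epsilon)$ is the least $m$ with the following property. For every distribution on $D_N$, the hypothesis that $L$ forms from $m$ independent examples of $t$ has error less than $\epsilon$ with probability greater than $1-\delta$.

**Definition 2. Oblivious Tree.** A decision tree is *oblivious* if there are distinct attributes $i_1,i_2,\dots$ such that every internal node at depth $j-1$ tests $i_j$. Leaves may occur at any depth. The least number of leaves in an oblivious tree for $t$ is written $\mathrm{odt}(t)$.

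Throughout, $s=\mathrm{odt}(t)$ and $k$ is the number of relevant attributes of $t$. We assume $k\ge2$. Fixing an irrelevant attribute removes its level from a tree, so some smallest tree has depth at most $k$. A monomial with $k$ literals has $s=k+1$.

We use three standard facts.

- A binomial variable with parameters $(n,\frac12)$ falls at least $u$ below its mean with probability at most $e^{-2u^2/n}$ (Hoeffding's inequality).
- If each of $m$ random variables is a sum of $n$ independent uniform signs, then their maximum has expectation at most $\sqrt{2n\ln m}$.
- A subset of $\{0,1\}^n$ with more than $(n+1)^{a-1}$ elements takes all $2^a$ patterns on some $a$ coordinates (Sauer's lemma [13]).

## 3 Instance-Based Learning Algorithm *OT-CBR*

Let the *cost* of an oblivious tree with $\ell$ leaves and depth $r$ be $\ell+r\log_2N$.

```
set T = an oblivious tree of least cost consistent with the sample
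let i_1, ..., i_r be the attributes that T tests, in order
forall 1 ≤ i ≤ N set w[i] = 0
for j = 1 to r do
    set w[i_j] = 2^(-j)
set CB = the whole sample
RETURN h_⟨CB,w⟩
```

**Fig. 1.** *OT-CBR* Learning Algorithm for Concepts in $B_N$.

*OT-CBR* (Figure 1) is retentive and needs no knowledge of $s$ or $k$. It keeps only the order of the tree's attributes, and gives each attribute more weight than all the later ones together.

**Theorem 3.** *For every target $t$ and every distribution, OT-CBR has error less than $\epsilon$ with probability greater than $1-\delta$ whenever*
$$m>\frac{4s+4k\log_2N+\ln(1/\delta)}{\epsilon}.$$

*Proof.* Suppose that $x$ reaches a leaf of $T$ at depth $j$. Cases that reach the same leaf are at distance less than $2^{-j}$ from $x$, and all other cases are at distance at least $2^{-j}$. So the hypothesis agrees with $T$ on every leaf that an example visits. Its errors therefore lie in the set $Z$ formed by the unvisited leaves and the descriptions on which $T$ and $t$ disagree. No example lies in $Z$.

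We now count as in Occam's razor [3]. The cost of $T$ is at most $\kappa=s+k\log_2N$. For given $\ell$ and $r$, the set $Z$ is determined by one of at most $4^\ell$ tree shapes, one of at most $N^r$ attribute sequences, and a mark 0, 1 or 'unvisited' on each leaf. This gives at most $12^\ell N^r\le12^\kappa$ sets. There are at most $\kappa^2\le4^\kappa$ pairs $(\ell,r)$, and so at most $48^\kappa\le e^{4\kappa}$ sets in all. The probability that the sample misses some such set of mass at least $\epsilon$ is at most $e^{4\kappa-\epsilon m}<\delta$. ∎

For a monomial with $k$ literals this bound is $O((k\log N+\log\frac1\delta)/\epsilon)$. The bound in [6, Propn 7], for ideal binary weights given in advance, is exponential in $k$.

## 4 Direct Analysis of Retentive Learners

A learner chooses its weights after seeing the sample. A lower bound therefore needs one distribution that is hard for all weights. We obtain it from a set of attributes none of which can safely be given the least weight.

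For a set $V$ of relevant attributes and $i\in V$, let $\lambda(V,i)$ be the number of different restrictions of members of $E_i$ to $V\setminus\{i\}$. Define
$$\Lambda=\max_{V\ne\emptyset}\ \min_{i\in V}\ \lambda(V,i),$$
and call a set $V$ that attains the maximum a *core*. The next proof builds an order from the back, as Lawler's scheduling rule [11] does.

**Proposition 4.** $\Lambda\le s-1\le k^2\Lambda$.

*Proof.* Take a core $V$ and a smallest tree, and let $i$ be the member of $V$ that is tested last. Each $x\in E_i$ reaches a node that tests $i$, since otherwise $x$ and $x^i$ would share a leaf. That node determines $x$ on $V\setminus\{i\}$. There are $s-1$ internal nodes, so $\Lambda\le\lambda(V,i)\le s-1$.

For the other inequality, let $V_k$ be the set of relevant attributes. For $j=k,\dots,1$, choose $i_j\in V_j$ with $\lambda(V_j,i_j)\le\Lambda$ and put $V_{j-1}=V_j\setminus\{i_j\}$. Consider the tree that tests $i_1,i_2,\dots$ and stops as soon as the value of $t$ is determined.

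An internal node at depth $r$ is an assignment to $V_r$ under which $t$ is not constant. It is therefore the restriction of a member of $E_{i_j}$ for some $j>r$. Since $V_r\subseteq V_{j-1}$, each pair $(r,j)$ accounts for at most $\Lambda$ nodes. There are at most $k^2$ pairs. ∎

**Theorem 5.** *If $L$ is a retentive weighting learner and $\epsilon\le1/(2048k^3)$, then*
$$m_L(t,\tfrac12,\epsilon)>\frac{s-1}{32k^3\epsilon}.$$

*Proof.* By Proposition 4 it suffices to show that $L$ fails for each $m\le\Lambda/(32k\epsilon)$.

If $m\le1/(2\epsilon)$, put mass $\epsilon$ on a positive description and the rest on a negative one. With probability at least $\frac12$ no positive example is seen, and the error is then $\epsilon$.

Otherwise let $n=\lceil32k\epsilon m\rceil$, so that $n\le\Lambda$ and $n\le64k\epsilon m$. Let $V$ be a core. For each $i\in V$ choose $n$ descriptions $x\in E_i$ with different restrictions to $V\setminus\{i\}$. Replacing $x$ by $x^i$ if necessary, we may assume that $t(x)=1$. To draw an example, choose one of these $|V|n$ pairs $(x,i)$ uniformly. Output $x$ with probability $2|V|\epsilon$, and output $x^i$ otherwise.

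The expected number of positive examples is at most $2k\epsilon m\le n/16$. Each $x^i$ has mass at least $1/(2kn)$. The expected number of pairs whose $x^i$ is not seen is therefore at most
$$kn\,e^{-m/(2kn)}\le 2k^2n^2/m\le128k^3\epsilon n\le n/16 .$$
By Markov's inequality, with probability at least $\frac12$ both numbers are at most $n/4$.

Suppose that this happens, and let $i$ be a member of $V$ to which the learner gives least weight. Each positive example agrees on $V$ with at most one of the descriptions chosen for $i$. Hence there are at least $n/2$ pairs $(x,i)$ for which $x^i$ is stored and every positive case differs from $x$ somewhere in $V$. Every positive case is then at distance at least $w_i=\rho_w(x,x^i)$ from $x$, so $x$ is misclassified. Each such $x$ has mass at least $2\epsilon/n$, and the error is at least $\epsilon$. ∎

The same ordering idea makes the search in *OT-CBR* efficient if the learner may ask for values of $t$. Some such help appears necessary, since arbitrary functions of $\log_2N$ attributes have $s\le N$ and are hard to learn from random examples under cryptographic assumptions [14].

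**Proposition 6.** *With membership queries to $t$, an oblivious tree of depth at most $k$, with at most $2k^2s$ leaves and consistent with a given sample, can be found in time polynomial in $N$, $m$ and $s$. If OT-CBR uses this tree, then Theorem 3 holds with $2k^2s$ in place of $s$.*

*Proof.* Keep a threshold $\tau$, initially 1, and sets $\hat E_i\subseteq E_i$, initially empty. Define $\hat\lambda$ like $\lambda$, but from the sets $\hat E_i$. Put
$$W_0=\{i\mid\hat E_i\ne\emptyset\},\qquad W_{r+1}=\{i\in W_r\mid\hat\lambda(W_r,i)>\tau\}.$$
If this sequence stalls at a non-empty set then $\Lambda>\tau$, and we double $\tau$ and restart. Thus $\tau\le2\Lambda$ at all times.

Otherwise, order $W_0$ so that each $W_r$ is an initial segment, breaking ties by index. Each $\hat E_i$ then has at most $\tau$ restrictions to the predecessors of $i$. Make an assignment to an initial segment an internal node if it extends to a member of some $\hat E_i$ with $i$ outside the segment. This defines an oblivious tree with at most $k^2\tau+1\le2k^2s$ leaves. If no leaf receives examples of both labels, label the leaves and stop.

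If some leaf does, walk from a positive example in it to a negative one, flipping one differing attribute at a time and querying $t$. This finds some $x\in E_i$ in the leaf, where $i$ is not tested on the path to the leaf. Add $x$ to $\hat E_i$ and repeat.

For fixed $\tau$ the sets $W_r$ can only grow, so they change at most $k^2$ times before a stall. An addition that leaves them unchanged gives $\hat E_i$ a new restriction to the predecessors of $i$, since otherwise the leaf would have been internal. At most $k\tau$ such additions occur in succession. The total number of rounds is therefore $O(k^3s)$. Finally, the proof of Theorem 3 uses only the consistency and the cost of the tree. ∎

## 5 Structural Analysis of Learners that Select Cases

The proof of Theorem 5 forces the learner to store a misleading case beside each test description. A learner that selects cases can discard it. Such a learner may then try to separate many neighbouring pairs with a few distant cases and finely tuned weights. Our main theorem limits what this can achieve.

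**Theorem 7.** *There is an absolute constant $c>0$ such that, for every target $t$ with $k\ge2$ relevant attributes and every weighting learner $L$,*
$$m_L(t,\tfrac12,\tfrac1{16})\ \ge\ c\,\exp\!\left(c\left(\frac{\log s}{\log k}\right)^{1/3}\right).$$

In this section $K=10^4$, and $d\ge K$ is a multiple of 10. We have not tried to optimise constants.

**Definition 8. Obstruction.** An *obstruction of order $d$* for $t$ is any one of the following.

- **Type I (scattered boundary).** A set $A$ of attributes with this property. For every $\alpha\in\{0,1\}^A$, some description $x(\alpha)$ differs from $\alpha$ on at most $d$ attributes of $A$ and has at least $8d$ sensitive attributes in $A$.
- **Type II (multiplexer).** A set $G$ of $d$ attributes and, for each $i\in G$, a description $z_i$ and a set $F_i\subseteq G$ with $|F_i|\ge0.9d$. We require that $\Pr[i\in S(x)]\ge0.99$ when $i$ is uniform in $G$ and $x$ is uniform in $[z_i;F_i]$.
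- **Type III (two terms).** Disjoint sets $G_1,G_2$ of $d$ attributes each, and descriptions $z_1,z_2$. For each $b\in\{1,2\}$ we require that $\Pr[i\in S(x)]\ge0.99$ when $i$ is uniform in $G_b$ and $x$ is uniform in $[z_b;G_{3-b}]$.

The proof of Theorem 7 has two independent parts.

1. A concept with no small oblivious tree has an obstruction of large order (Section 5.1).
2. An obstruction of order $d$ forces every weighting learner to use $e^{\Omega(d)}$ examples (Section 5.2).

### 5.1 Finding an Obstruction

We first give a condition under which a few attributes can be randomised without changing $t$. Let $z$ be a description and $U$ a set of attributes. Call $(z,U)$ *$r$-quiet* if $U$ can be partitioned into sets $I$ and $J$ such that:

- flipping any subset of $I$ in $z$ leaves the value of $t$ unchanged;
- every description obtained from $z$ by flipping a subset of $I$ and at most $d$ members of $J$ has at most $r$ sensitive attributes in $J$.

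**Lemma 9.** *Let $i\in S(z)\setminus U$ and $|U|>d$, and let both $(z,U)$ and $(z^i,U)$ be $r$-quiet. Choose $F$ uniformly among the subsets of $U$ of some fixed size at most $d$, and choose $x$ uniformly in $[z;F]$. Then*
$$\Pr[i\notin S(x)]\le\frac{2dr}{|U|-d}.$$

*Proof.* It suffices to show that $\Pr[t(x)\ne t(z)]\le dr/(|U|-d)$, since the same bound then holds for $x^i$ and $z^i$.

List $F$ in random order as $j_1,j_2,\dots$, and select the entries to be flipped by independent fair coins. Flip the selected members of $I$ first, which does not change $t$. Then flip the selected members of $J$ in the listed order.

Let $y_\ell$ be obtained from $z$ by flipping the selected entries in $I$ other than $j_\ell$, together with the selected entries in $J$ that precede position $\ell$. If $t(x)\ne t(z)$, then $j_\ell\in J\cap S(y_\ell)$ for some $\ell$. Condition on the coins and on all entries except $j_\ell$. Then $y_\ell$ is fixed, $|J\cap S(y_\ell)|\le r$, and $j_\ell$ is uniform over more than $|U|-d$ attributes. Summing over $\ell$ gives the bound. ∎

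**Proposition 10.** *Let $a=K^3d^3$. If $s\ge k^{a+2}$, then $t$ has an obstruction of order $d$.*

*Proof.* Assume that there is no obstruction of type I. We attach a set $U_i$ of nearly inactive attributes to each member $i$ of a core, and then ask whether these sets are close to being nested.

*Step 1: the sets $U_i$.* Let $V$ be a core. By Proposition 4, $\Lambda>k^{a-1}$. By Sauer's lemma, for each $i\in V$ there is a set $A_i\subseteq V\setminus\{i\}$ of size $a$ on which $E_i$ takes every pattern.

Since $A_i$ is not an obstruction of type I, there is an assignment $\alpha_i$ to $A_i$ with the following property. Every description that differs from $\alpha_i$ on at most $d$ attributes of $A_i$ has fewer than $8d$ sensitive attributes in $A_i$.

Let $Q_i$ be the subcube of descriptions that extend $\alpha_i$. Let $R_i$ be the set of attributes outside $A_i$ that are sensitive at some member of $Q_i$, and put $U_i=V\setminus R_i$. Then:

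- (a) $i\in R_i$, because $E_i$ takes the pattern $\alpha_i$. Also $A_i\subseteq U_i$, so $|U_i|\ge a$.
- (b) If $z\in Q_i$ and $j\in R_i$, then $z^j\in Q_i$.
- (c) If $z\in Q_i$ and $U\subseteq U_i$, then $(z,U)$ is $8d$-quiet. To see this, take $J=U\cap A_i$ and $I=U\setminus A_i$.

*Step 2: comparing the sets.* Put $r=Kd^2$. We show that either there is an obstruction of type III or the following statement holds.

> (∗) There is a set $U$ with $|U|\ge a/K$ such that each $i\in U$ has a description $z_i\in E_i$ and a set $U'_i\subseteq U\setminus\{i\}$ with $|U\setminus U'_i|\le|U|/K$, for which $(z_i,U_i')$ and $((z_i)^i,U'_i)$ are $r$-quiet.

Suppose first that, for all $g,g'\in V$, at least one of $U_g\setminus U_{g'}$ and $U_{g'}\setminus U_g$ has fewer than $a/K$ members. Let $U$ be a smallest one of the sets $U_g$. For every $i\in U$ we have $|U\setminus U_i|\le|U_i\setminus U|$, and hence $|U\setminus U_i|<a/K\le|U|/K$. Take $U'_i=U\cap U_i$ and any $z_i\in Q_i\cap E_i$. Then (∗) follows from (a), (b) and (c).

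Otherwise there are $g,g'$ for which the disjoint sets
$$P_1=U_{g'}\setminus U_g\subseteq R_g,\qquad P_2=U_g\setminus U_{g'}\subseteq R_{g'}$$
both have at least $a/K$ members.

Suppose that every member of $Q_g$ has fewer than $r$ sensitive attributes in $P_1$. Take $U=P_1$, $U'_i=U\setminus\{i\}$ and any $z_i\in Q_g\cap E_i$. By (b), flips within $P_1$ do not leave $Q_g$. So (∗) holds, with $I=\emptyset$ in the definition of quietness. The same argument applies if every member of $Q_{g'}$ has fewer than $r$ sensitive attributes in $P_2$.

In the remaining case there are $z_1\in Q_g$ and $z_2\in Q_{g'}$ such that both sets $S_b=S(z_b)\cap P_b$ have at least $r$ members. Choose $d$-element subsets $G_1\subseteq S_1$ and $G_2\subseteq S_2$ uniformly and independently. For each $i\in S_1$, both $z_1$ and $(z_1)^i$ lie in $Q_g$, and $S_2\subseteq U_g$. By (c) and Lemma 9, the failure probability in the type III condition for $b=1$ has expectation at most $16d^2/(r-d)$. The same holds for $b=2$. The two expectations sum to at most $32/(K-1)<0.01$, so some choice of $G_1,G_2$ is an obstruction of type III.

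*Step 3: from (∗) to type II.* Choose a $d$-element subset $G\subseteq U$ uniformly. For $i\in G$, put $F_i=G\cap U'_i$ if this set has at least $0.9d$ members, and put $F_i=G$ otherwise.

Let $i$ be uniform in $G$. Given $i$, the rest of $G$ is a uniform subset of $U\setminus\{i\}$ of size $d-1$. The expectation of $|G\setminus U_i'|$ is thus at most $1+d/K\le2d/K$. By Markov's inequality, the second definition of $F_i$ is used with probability at most $20/K$.

Given $i$ and the size of $G\cap U'_i$, that set is a uniform subset of $U_i'$. Also $|U'_i|-d\ge K^2d^3/2$. For $x$ uniform in $[z_i;F_i]$, Lemma 9 therefore gives
$$\Pr[i\notin S(x)]\le\frac{20}K+\frac{2dr}{K^2d^3/2}=\frac{24}K<0.01 .$$
Some choice of $G$ is therefore an obstruction of type II. ∎

### 5.2 Learning in the Presence of an Obstruction

Fix a weight vector and a non-empty case base of at most $m$ cases. List the cases with the negative ones first, and let $\nu(x)$ be the earliest case at least distance from $x$. The hypothesis gives $x$ the label of $\nu(x)$.

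Part (i) of the next lemma is a familiar observation; see [5] and [2, Lemma 4.2] for the unweighted form. Part (iii) adapts Kane's argument for intersections of halfspaces [8].

**Lemma 11.**

*(i) If $\nu(x)=p$ and $x_i\ne p_i$, then $\nu(x^i)=p$.*

*(ii) Let $\nu(x)=p$ and $\nu(x^i)=q\ne p$. If $w_j\ge w_i$ and $x_j=p_j\ne q_j$, then $\nu(x^j)\ne p$.*

*(iii) For $x$ uniform in $[z;F]$, the expected number of $j\in F$ with $\nu(x^j)\ne\nu(x)$ is at most $\sqrt{2|F|\ln m}$.*

*Proof.* (i) The flip reduces the distance to $p$ by $w_i$, and it reduces no other distance by more.

(ii) Put $\Delta(y)=\rho_w(y,q)-\rho_w(y,p)$. Then
$$\Delta(x^j)=\Delta(x)-2w_j\le\Delta(x)-2w_i\le\Delta(x^i).$$
Since $q$ is preferred to $p$ at $x^i$, it is also preferred at $x^j$.

(iii) Let $\chi_j(x,p)$ be $1$ if $x_j=p_j$ and $-1$ otherwise. Let $X_p=\{x\in[z;F]\mid\nu(x)=p\}$, and fix $j\in F$. By (i), flipping $j$ matches each member of $X_p$ having $\chi_j=-1$ with a member having $\chi_j=1$. The unmatched members all have $\chi_j=1$, and they are exactly those with $\nu(x^j)\ne p$. Their number is therefore $\sum_{x\in X_p}\chi_j(x,p)$. Summing over $p$ and $j$ shows that the required expectation equals
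$$\mathbb E\sum_{j\in F}\chi_j(x,\nu(x))\ \le\ \mathbb E\max_p\sum_{j\in F}\chi_j(x,p)\ \le\ \sqrt{2|F|\ln m}.\qquad∎$$

Parts (ii) and (iii) together show that a light attribute seldom decides between cases that differ on many heavier ones. Call a case *separated on $H$* if it differs from every other case on at least $0.1d$ attributes of $H$.

**Lemma 12.** *Let $m\le\exp(10^{-6}d)$, $H\subseteq F$ and $|F|\le d$, and let $x$ be uniform in $[z;F]$. Consider the event that $\nu(x)$ is separated on $H$ and that $\nu(x^i)\ne\nu(x)$ for some attribute $i$ with $w_i\le\min_{j\in H}w_j$. This event has probability at most $0.1$.*

*Proof.* Let $p$ be separated on $H$ and let $q$ be another case. The number of $j\in H$ with $x_j=p_j\ne q_j$ is binomial with parameters $(n,\frac12)$ for some $n\ge0.1d$. It is less than $d/40$ with probability at most $e^{-n/8}\le e^{-d/80}$.

Suppose that this happens for no pair $(p,q)$. Then the event in the statement implies, by Lemma 11(ii), that $\nu(x^j)\ne\nu(x)$ for at least $d/40$ attributes $j\in F$. By Lemma 11(iii) and Markov's inequality, the total probability is at most
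$$m^2e^{-d/80}+40\sqrt{2(\ln m)/d}<0.1 .\qquad∎$$

**Proposition 13.** *Suppose that $t$ has an obstruction of order $d$. Then there is a distribution for which the following holds for every $m\le\exp(10^{-6}d)$. With probability at least $\frac12$ over a sample of size $m$, every hypothesis $h_{\langle CB,w\rangle}$ with $CB$ a subset of the sample has error at least $1/16$.*

*Proof.* For each type we define a random pair $(x,i)$. An example is drawn by drawing such a pair and then outputting $x$ or $x^i$ with equal probability. Any hypothesis $h$ then has error at least
$$\tfrac12\Pr[\,i\in S(x)\text{ and }h(x)=h(x^i)\,].\tag{1}$$
In each type $\Pr[i\in S(x)]\ge0.99$. This disposes of the empty case base, whose hypothesis is constant. The conditions that we place on the sample below do not mention $CB$ or $w$, so they serve for all hypotheses at once.

*Type I.* For each $\alpha$ fix a set $Y(\alpha)\subseteq A$ of $8d$ attributes sensitive at $x(\alpha)$. Choose $\alpha$ uniformly, put $x=x(\alpha)$, and choose $i$ uniformly in $Y(\alpha)$.

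A training example $p$ differs on at most $d+1$ attributes of $A$ from the uniform assignment $\beta$ that generated it. Fix $\alpha$. Except with probability $e^{-d/4}$, the assignment $\beta$ differs from $x(\alpha)$ on at least $3d+1$ members of $Y(\alpha)$. In that event $p$ differs from $x(\alpha)$ on at least $2d$ of them.

Call $\alpha$ *good* if every training example differs from $x(\alpha)$ on at least $2d$ members of $Y(\alpha)$. Since $me^{-d/4}\le\frac14$, Markov's inequality shows that, with probability at least $\frac12$, at least half of all $\alpha$ are good. For good $\alpha$, Lemma 11(i) gives $h(x^i)=h(x)$ for at least a quarter of the $i\in Y(\alpha)$. By (1) the error is at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$.

*Type II.* Choose $i$ uniformly in $G$ and $x$ uniformly in $[z_i;F_i]$. Given its index $i$, an example is uniform on at least $0.9d$ attributes of $G$. Except with probability $m^2e^{-d/200}\le\frac12$, every two training examples therefore differ on at least $0.4d$ attributes of $G$. Assume that they do.

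Given $w$, let $G'$ consist of $0.2d$ lightest attributes of $G$. For $i\in G'$ put $H=F_i\setminus G'$. This set omits at most $0.3d$ members of $G$, so every case is separated on $H$. No member of $H$ is lighter than $i$. By Lemma 12, $h(x^i)=h(x)$ with probability at least $0.9$ for each $i\in G'$. By (1) the error is at least $\frac12(0.2\cdot0.9-0.01)>\frac1{16}$.

*Type III.* Choose $b$ uniformly in $\{1,2\}$, $i$ uniformly in $G_b$ and $x$ uniformly in $[z_b;G_{3-b}]$. Call $b$ the *kind* of the resulting example. An example of kind $b$ is uniform on $G_{3-b}$. Except with probability $m^2e^{-d/200}\le\frac12$, every training example of kind $b$ differs from $z_{3-b}$, and from each other training example, on at least $0.45d$ attributes of $G_{3-b}$. Assume that this holds for both kinds.

Given $w$, let $G_b'$ consist of $0.3d$ lightest attributes of $G_b$. By symmetry we may assume that the largest weight in $G_1'$ is at most the largest weight in $G_2'$. Put $H=G_2\setminus G'_2$. No member of $H$ is lighter than a member of $G_1'$, and every case of kind 1 is separated on $H$.

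Let $x$ be uniform in $[z_1;G_2]$, so that $x$ agrees with $z_1$ on $G_1$. With probability at least $0.9$ the event of Lemma 12 does not occur. There are then two possibilities.

- If $\nu(x)$ has kind 1, then $h(x^i)=h(x)$ for all $i\in G_1'$.
- If $\nu(x)$ has kind 2, then it differs from $x$ on at least $0.45d$ attributes $i\in G_1$. Lemma 11(i) gives $h(x^i)=h(x)$ for each of them.

In either case $h(x^i)=h(x)$ for at least $0.3d$ members of $G_1$. Since $b=1$ with probability $\frac12$, (1) shows that the error is at least $\frac14(0.3\cdot0.9-0.01)>\frac1{16}$. ∎

*Proof of Theorem 7.* Put $u=\log s/\log k$. If $u\ge K^6+2$, let $d$ be the largest multiple of 10 with $K^3d^3+2\le u$. Then $d\ge K$ and $d=\Omega(u^{1/3})$. Propositions 10 and 13 give $m_L(t,\frac12,\frac1{16})>\exp(10^{-6}d)$.

If $u<K^6+2$, the stated bound is at most 1 for a small enough $c$. At least one example is needed, because an empty case base misclassifies every positive description. ∎

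### 5.3 Consequences for Concept Spaces

**Corollary 14.** *Let $C_N\subseteq B_N$ be a sequence of concept spaces, and let $s_N=\max_{t\in C_N}\mathrm{odt}(t)$.*

*(i) Some retentive weighting learner learns $C_N$ from a number of examples polynomial in $N$, $1/\epsilon$ and $1/\delta$ if and only if $s_N\le N^{O(1)}$.*

*(ii) Some weighting learner learns $C_N$, with $\epsilon=1/16$ and $\delta=1/2$, from $2^{(\log N)^{O(1)}}$ examples if and only if $s_N\le2^{(\log N)^{O(1)}}$.*

*Proof.* Both 'if' parts follow from Theorem 3, whose proof also applies when $k\le1$. For the converses, note that concepts with $k\le1$ have $s\le2$. For the other concepts, part (i) follows from Theorem 5 with $\epsilon=1/(2048N^3)$. Part (ii) follows from Theorem 7, which gives $\log s=O((1+\log m)^3\log N)$ when $m$ examples suffice. ∎

When an obstruction can be exhibited directly, Proposition 13 gives a fully exponential bound.

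**Corollary 15.** *Every weighting learner $L$ has $m_L(t,\frac12,\frac1{16})\ge2^{\Omega(N)}$ for each of the following targets:*

*(i) the two-term DNF $u_1\cdots u_n\vee u_{n+1}\cdots u_{2n}$, where $N=2n$;*

*(ii) the multiplexer, in which $\log_2n$ address bits select one of $n$ data bits;*

*(iii) majority on $N=2n+1$ bits.*

*Proof.* In each case we take $d$ as large as the construction allows, so that $d=\Omega(N)$.

(i) Let $G_b$ consist of $d$ attributes of the $b$-th term, and let $z_1=z_2=(1,\dots,1)$. The type III probabilities equal $1-2^{-d}$.

(ii) Let $G$ consist of $d$ data bits, let $z_i$ carry the address of $i$, and let $F_i=G$. The type II probability equals 1.

(iii) Take any $A$ with $|A|=16d\le n$. In any assignment to $A$, some value occurs at least $8d$ times. Complete the assignment so that this value occurs exactly $n+1$ times. Every attribute with this value is then sensitive, so $A$ is of type I. ∎

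## 6 Conclusions

For one nearest neighbour with a single non-negative weight vector on binary attributes, the size of the smallest oblivious tree governs the sample complexity of every target. It characterises polynomial learnability for retentive learners, and quasi-polynomial learnability when cases may be selected freely from the sample. The results bear on both of the ideas proposed in [6]:

1. The difficulty of a target can be predicted from the target alone, without describing the hypothesis space of any learner.
2. The two constituents of a learner appear as the two main terms of Theorem 3. Choosing the weights costs $k\log N$ and covering the leaves with cases costs $s$. The lower bounds show that better weight learning cannot remove the dependence on $s$.

The restriction to a single weight vector matters. Suppose that each case of the multiplexer could carry its own weights, positive only on the address bits and the data bit that it addresses. Then one case for each of the $2n$ combinations of address and value would classify everything correctly. Corollary 15 therefore separates local from global weighting [17] exponentially. Our lower bounds also do not treat voting among several neighbours, or cases that the learner invents.

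One gap remains within the model. We have not shown that case selection gains only a polynomial amount. Whether Corollary 14(i) holds for all weighting learners is open.
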